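\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{A Short Convergence Proof for the Riemannian Derivative-Free
Polak-Ribi\`ere-Polyak Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the global convergence theorem
of Yao, Zhao, Bai, and Jin for their derivative-free Polak-Ribi\`ere-Polyak
method on a Riemannian manifold. We hold a rejected trial step fixed while the
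iteration index tends to infinity. The iterates are then handled by continuity
alone, and the theorem follows from Fermat's rule for a function of one real
variable. Of the three original assumptions, only the compactness of the level
set is used. The Lipschitz condition on the vector field and the bound on the
vector transport are not needed.
\end{abstract}

{\bf Keywords.} Tangent vector field, Riemannian manifold, derivative-free
method, non-monotone line search, global convergence.

\vspace{3mm}
{\bf AMS subject classifications.} 65K05, 90C30, 90C56.

\section{Introduction}\label{sec1}

Consider a continuously differentiable tangent vector field $F$ on a
finite-dimensional Riemannian manifold $\cm$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the metric and its norm, $T\cm$
for the tangent bundle, and $0_X$ for the origin of the tangent space $T_X\cm$.
The Jacobian of $F$ is $JF(X)[\xi]:=\nabla_\xi F$, where $\nabla$ is the
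Riemannian connection. The problem is to solve
\begin{equation}\label{prb}
F(X)=0_X,\qquad X\in\cm,
\end{equation}
without evaluating $JF$.

In Euclidean space, La Cruz, Mart\'{\i}nez, and Raydan \cite{LMR06} treated
(\ref{prb}) by backtracking along both signs of the residual. They allowed a
summable increase of the merit function, as in Li and Fukushima \cite{LF00}.
Cheng and Li \cite{CL09} combined this with the averaged reference values of
Zhang and Hager \cite{ZH04}, and Li \cite{L14} used Polak-Ribi\`ere-Polyak (PRP)
directions. Yao, Zhao, Bai, and Jin \cite{YZBJ} carried the last method over to
manifolds. Their main result \cite[Theorem 3.4]{YZBJ} says that, unless
$\liminf_{k}\|F(X_k)\|=0$, the quantity $\langle JF(X)[F(X)],F(X)\rangle$
vanishes at every accumulation point of the iterates $X_k$.

The proof in \cite{YZBJ} refers to \cite{CL09,L14} for the properties of the
line search. It bounds the search directions by means of a Lipschitz condition,
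a bound on the vector transport, and a comparison between the retraction and the
Riemannian distance. It then applies the mean value theorem to the last rejected
trial step. This step changes with $k$, so one has to pass to the limit in the
Jacobian, in the differential of the retraction, and in the transported
direction, all at moving points. The mean value argument also appears in later
work on residual methods, by Oviedo and Lara \cite[Theorem 1]{OL20} on manifolds
and by Birgin and Mart\'{\i}nez \cite[Lemma 3.2]{BM20} in $\R^n$. Grapiglia and
Chorobura \cite{GC21} obtained complexity bounds for related Euclidean methods
under the stronger hypothesis of a Lipschitz continuous Jacobian.

In this note we take the limits in a different order. If the residuals stay away
from zero, then the step lengths tend to zero, so \emph{each fixed} trial step
is eventually rejected. We let $k\to\infty$ first, which needs only continuity,
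and shrink the trial step afterwards. In addition, the three estimates used for
the directions are replaced by the fact that one continuous function on $T\cm$
vanishes on zero vectors. The resulting proof uses no mean value theorem, no
Riemannian distance, and no convergence lemma from elsewhere. It takes a single
derivative, at the accumulation point.

The ingredients have precedents. Fixing a trial step and appealing to continuity
is a classical way to study Armijo rules; see Polak \cite{P97}. The telescoping
in Lemma \ref{lem:descent} is that of \cite{ZH04,CL09}. The fact that short
steps make the PRP parameter small underlies Property $(*)$ of Gilbert and
Nocedal \cite{GN92}, and the contraction that bounds the directions in Lemma
\ref{lem:dir} comes from \cite{L14,YZBJ}. Our contribution is to combine these
ideas into a proof that is shorter and needs fewer hypotheses.

Section \ref{sec2} recalls the method, section \ref{sec3} contains the proof,
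and section \ref{sec4} concludes.

\section{The Riemannian Derivative-Free PRP Method}\label{sec2}

Let $R$ be a retraction and $\ct$ an associated vector transport
\cite[Definitions 4.1.1 and 8.1.1]{AMS08}. We use only their defining
properties. For $\xi\in T_X\cm$, the point $R_X(\xi)\in\cm$ and the linear map
$\ct_\xi:T_X\cm\to T_{R_X(\xi)}\cm$ depend smoothly on $\xi\in T\cm$, and
\begin{equation}\label{zero}
R_X(0_X)=X,\qquad \frac{d}{ds}R_X(s\xi)\Big|_{s=0}=\xi,\qquad
\ct_{0_X}={\rm id}.
\end{equation}
The operator norm $\|\ct_\xi\|$ is continuous in $\xi$, as one sees in local
orthonormal frames.

The merit function is $f(X):=\frac12\|F(X)\|^2$. Given $t_1,t_2>0$, we gather
the terms of the line search test into the continuous function
$\psi:\R\times T\cm\to\R$,
\[
\psi(s,\xi):=f(R_X(s\xi))+s^2\big(t_1\|\xi\|^2+t_2f(X)\big),\qquad
\xi\in T_X\cm.
\]
Since $\nabla$ is compatible with the metric, (\ref{zero}) gives
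\begin{equation}\label{psi}
\psi(0,\xi)=f(X),\qquad
\frac{\partial\psi}{\partial s}(0,\xi)=\langle JF(X)[\xi],F(X)\rangle.
\end{equation}
In this notation, \cite[Algorithm 2.1]{YZBJ} reads as follows.

\begin{algorithm}\label{alg}
{\rm (RDF-PRP method \cite{YZBJ})}
\begin{description}
\item[{\rm Step 0.}] The data are $X_0\in\cm$, $\bar\epsilon\ge0$,
$t_1,t_2>0$, $\rho\in(0,1)$, $0<\lambda_{\min}<\lambda_{\max}<1$,
$0<\alpha_{\min}\le\alpha\le\alpha_{\max}$, and numbers $\delta_k>0$ with finite
sum $\delta:=\sum_{k\ge0}\delta_k$. Start with $k=0$, $\Gamma_0=f(X_0)$, and
$\Phi_0=1$.

\item[{\rm Step 1.}] Terminate if $\|F(X_k)\|\le\bar\epsilon$.

\item[{\rm Step 2.}] The direction is $\Delta X_0:=-F(X_0)$ or, for $k\ge1$,
\begin{equation}\label{dir}
\begin{aligned}
\Delta X_k&:=-F(X_k)+\beta_k\ct_{\Delta Z_{k-1}}\Delta X_{k-1},\\
\beta_k&:=\frac{\langle F(X_k),\,F(X_k)-\ct_{\Delta Z_{k-1}}F(X_{k-1})\rangle}
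{\|F(X_{k-1})\|^2}.
\end{aligned}
\end{equation}

\item[{\rm Step 3.}] Take the first $s$ in the list
$\alpha,-\alpha,\alpha\rho,-\alpha\rho,\alpha\rho^2,-\alpha\rho^2,\ldots$ for
which
\begin{equation}\label{test}
\psi(s,\Delta X_k)\le\Gamma_k+\delta_k,
\end{equation}
and put $\alpha_k:=|s|$, $\Delta Z_k:=s\Delta X_k$, and
$X_{k+1}:=R_{X_k}(\Delta Z_k)$.

\item[{\rm Step 4.}] With any $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, put
\begin{equation}\label{update}
\Phi_{k+1}:=\lambda_k\Phi_k+1,\qquad
\Gamma_{k+1}:=\frac{\lambda_k\Phi_k(\Gamma_k+\delta_k)+f(X_{k+1})}{\Phi_{k+1}}.
\end{equation}
Increase $k$ by one and return to {\rm Step 1}.
\end{description}
\end{algorithm}

In \cite[(2.14)]{YZBJ}, the $\delta_k$ of (\ref{update}) is printed as an
otherwise undefined $\eta_k$; compare \cite[(2.15)]{YZBJ}. We also allow
$\bar\epsilon=0$, so that an infinite run can approach a zero of $F$.

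\section{Convergence Analysis}\label{sec3}

This section proves the convergence theorem under one hypothesis.

\begin{assumption}\label{ass}
The set $\Omega:=\{X\in\cm\mid f(X)\le f(X_0)+\delta\}$ is compact.
\end{assumption}

This is the first item of \cite[Assumption 3.1]{YZBJ}, in the sense in which it
is used there. That paper calls $\Omega$ bounded and immediately infers that it
is compact, as is the case when $\cm$ is complete; see also Remark
\ref{rem:compact}. We do not assume the other two items.

The first lemma describes what the accepted steps achieve.

\begin{lemma}\label{lem:descent}
The iterates of Algorithm {\rm\ref{alg}} satisfy $f(X_k)\le\Gamma_k$ and
$X_k\in\Omega$. If there are infinitely many, then $\|\Delta Z_k\|\to0$ and
$\alpha_k^2f(X_k)\to0$.
\end{lemma}

\begin{proof}
Put $r_k:=\Gamma_k+\delta_k-f(X_{k+1})$. Then (\ref{test}) and (\ref{update})
say that
\begin{equation}\label{r}
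r_k\ge t_1\|\Delta Z_k\|^2+t_2\alpha_k^2f(X_k)\ge0,\qquad
\Gamma_{k+1}=\Gamma_k+\delta_k-r_k/\Phi_{k+1}.
\end{equation}
By induction $1\le\Phi_k\le1/(1-\lambda_{\max})$, so
$f(X_{k+1})\le\Gamma_{k+1}\le\Gamma_k+\delta_k-(1-\lambda_{\max})r_k$. Summation
gives
\begin{equation}\label{sum}
0\le f(X_k)\le\Gamma_k\le f(X_0)+\delta-(1-\lambda_{\max})\sum_{j<k}r_j.
\end{equation}
Hence $X_k\in\Omega$ and $\sum_k r_k<\infty$. Both limits now follow from
(\ref{r}).
\end{proof}

In particular, $\psi(0,\Delta X_k)=f(X_k)<\Gamma_k+\delta_k$ whenever Step 3 is
reached, so by continuity the line search ends after finitely many trials.

The second lemma shows that the PRP correction dies out if the residuals do not.

\begin{lemma}\label{lem:dir}
Let Assumption {\rm\ref{ass}} hold, and let $\{X_k\}$ be an infinite sequence of
iterates with $\tau:=\inf_k\|F(X_k)\|>0$. Then $\|\Delta X_k+F(X_k)\|\to0$.
\end{lemma}

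\begin{proof}
For $\xi\in T_X\cm$, let
\[
q(\xi):=\tau^{-2}\,
\big|\langle F(R_X(\xi)),\,F(R_X(\xi))-\ct_\xi F(X)\rangle\big|\,\|\ct_\xi\|.
\]
By (\ref{dir}),
\begin{equation}\label{rec}
\|\Delta X_{k+1}+F(X_{k+1})\|\le q(\Delta Z_k)\,\|\Delta X_k\|.
\end{equation}
The function $q$ is continuous on $T\cm$, and $q(0_X)=0$ by (\ref{zero}). By
Lemma \ref{lem:descent} and the compactness of $\Omega$, every subsequence of
$\{\Delta Z_k\}$ has a further subsequence tending to some $0_X$. Thus
$q(\Delta Z_k)\to0$.

On $\Omega$ we have $\|F\|\le\tau_1:=\sqrt{2(f(X_0)+\delta)}$. Hence, for all
large $k$,
\[
\|\Delta X_{k+1}\|\le\tau_1+\tfrac12\|\Delta X_k\|
\le\max\{2\tau_1,\|\Delta X_k\|\}.
\]
So $\{\|\Delta X_k\|\}$ is bounded, and the right side of (\ref{rec}) tends to
zero.
\end{proof}

We can now prove \cite[Theorem 3.4]{YZBJ}.

\begin{theorem}\label{thm}
Let Assumption {\rm\ref{ass}} hold, and let $\{X_k\}$ be an infinite sequence of
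iterates of Algorithm {\rm\ref{alg}}. Then $\liminf_{k\to\infty}\|F(X_k)\|=0$,
or every accumulation point $X_*$ of $\{X_k\}$ satisfies
\begin{equation}\label{orth}
\langle JF(X_*)[F(X_*)],F(X_*)\rangle=0.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\liminf_k\|F(X_k)\|>0$. By Step 1 no $F(X_k)$ vanishes, so
$\inf_k\|F(X_k)\|>0$, and Lemma \ref{lem:descent} gives $\alpha_k\to0$. Let
$X_k\to X_*$ along a subsequence. By Lemma \ref{lem:dir},
$\Delta X_k\to\xi_*:=-F(X_*)$ in $T\cm$ along the same subsequence.

Fix a trial step $s=\pm\alpha\rho^j$. For all large $k$ we have $\alpha_k<|s|$,
so $s$ was rejected in Step 3:
\[
\psi(s,\Delta X_k)>\Gamma_k+\delta_k>f(X_k)=\psi(0,\Delta X_k).
\]
By continuity, $\psi(s,\xi_*)\ge\psi(0,\xi_*)$. The trial steps approach $0$
from both sides, so the derivative of $s\mapsto\psi(s,\xi_*)$ at $0$ is both
nonnegative and nonpositive. By (\ref{psi}), this is (\ref{orth}).
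\end{proof}

The same identities remove the alternative from the theorem. Passing from
$\liminf$ to $\lim$ is known for Euclidean residual methods; see
\cite[Theorem 2]{LMR06} and \cite[Lemma 3.3]{BM20}. The last assertion below
contains \cite[Corollary 3.5]{YZBJ}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem {\rm\ref{thm}}, the sequence $\{\|F(X_k)\|\}$
converges, and {\rm(\ref{orth})} holds at every accumulation point. If some
accumulation point $X_*$ has $\langle JF(X_*)[\xi],\xi\rangle\ne0$ for all
nonzero $\xi\in T_{X_*}\cm$, then $F(X_*)=0_{X_*}$ and $\|F(X_k)\|\to0$.
\end{corollary}

\begin{proof}
By (\ref{r}), $|\Gamma_{k+1}-\Gamma_k|\le\delta_k+r_k$, which is summable by
(\ref{sum}). So $\Gamma_k$ converges, and hence so does
$f(X_{k+1})=\Gamma_k+\delta_k-r_k$. If the limit is zero, then $F$ vanishes at
every accumulation point and (\ref{orth}) is trivial. Otherwise Theorem
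\ref{thm} gives (\ref{orth}). For the last assertion, take $\xi=F(X_*)$.
\end{proof}

Two remarks describe the scope of the argument. Neither is needed above.

\begin{remark}\label{rem:compact}\rm
Compactness served only to show that $q(\Delta Z_k)\to0$. In \cite{YZBJ} it
serves to obtain constants $\nu,\mu>0$ with $\dist(X,R_X(\xi))\le\nu\|\xi\|$ for
$X\in\Omega$ and $\|\xi\|\le\mu$. Suppose that one assumes this inequality in
place of compactness, together with the other two items of
\cite[Assumption 3.1]{YZBJ}. These give $\|\ct_\xi\|\le C$ and
$\|F(R_X(\xi))-\ct_\xi F(X)\|\le L\,\dist(X,R_X(\xi))$ whenever
$X,R_X(\xi)\in\Omega$. Then
$q(\Delta Z_k)\le\tau^{-2}\tau_1CL\nu\|\Delta Z_k\|$ for large $k$, and the rest
of our proof is unchanged. Thus, on incomplete manifolds too, it covers every
case to which the proof in \cite{YZBJ} applies.
\end{remark}

\begin{remark}\rm
The proof needs $F$ only to be continuous on $\cm$ and differentiable at $X_*$.
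It also allows $\alpha$ to be replaced by an initial step
$a_k\in[\alpha_{\min},\alpha_{\max}]$ that varies with $k$, as in the
experiments of \cite{YZBJ}. The lemmas are unaffected. In the theorem, refine
the subsequence so that $a_k\to a>0$. For fixed $j$ the steps $\pm a_k\rho^j$
are rejected once $\alpha_k<\alpha_{\min}\rho^j$, and continuity gives
$\psi(\pm a\rho^j,\xi_*)\ge\psi(0,\xi_*)$. The conclusion follows as before.
\end{remark}

\section{Conclusions}\label{sec4}

The global convergence of the Riemannian derivative-free PRP method follows from
a telescoping sum, the decay of the PRP correction, and Fermat's rule in one
variable. When the level set is compact, this holds for every continuously
differentiable vector field, every retraction, and every associated vector
transport. Like the original proof, the argument is qualitative and gives no
rate of convergence.

\end{document}
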